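\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\exc}{exc}

\begin{document}

\title{On the minimum and the sharp stability of a variational problem for convex sets on the sphere containing their dual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{small}{\bf Abstract. } For a convex set $S\subset S^{n-1}$ containing its dual $S^*$ and for $u\in S^*$, put $\Phi(S,u)=\frac{2}{\omega_n}\int_S\ip{\theta}{u}\,d\sigma(\theta)$. Longinetti, Manselli and Venturi minimized $\Phi$ for $n\le3$. Here the problem is solved for every $n$, in a quantitative form. The only minimizers are the orthants, with $u$ at a vertex. If the relative excess $\eta$ of $\Phi$ over its minimum is below a threshold polynomial in $1/n$, then $S$ differs from an orthant by at most $(1+o(1))\eta$ in relative measure and by $O(\sqrt n\,\eta)$ in Hausdorff distance. The linear order, the constant $1$ and the factor $\sqrt n$ are all optimal. The best constant in the bound of the length of a steepest descent curve by its mean width is also found; for $n\ge3$ no curve attains it.
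\end{small}

\section{Introduction}

Let $n\ge2$. A rectifiable curve $\ga\subset\rn$, of length $\|\ga\|>0$ and with arc length parametrization $x(s)$, is a \emph{steepest descent curve}, in symbols $\ga\in\Ga$, when for almost every $s$
\begin{equation}\label{sdc}
\ip{x'(s)}{x(s)-x(t)}\ge0\qquad\text{for all } t\le s .
\end{equation}
Manselli and Pucci \cite{MP} bounded $\|\ga\|$ by a multiple of the mean width $w(co(\ga))$ of the convex hull. The growth of this mean width along the curve is given by the functional
$$
\Phi(S,u)=\frac2{\omega_n}\int_S\ip\theta u\,d\sigma(\theta),\qquad \omega_n=\sigma(S^{n-1}).
$$
Here $S$ belongs to the family $\mathcal C$ of the closed convex subsets of the sphere (\emph{sectors}) which contain their dual $S^*$, and $u\in S^*$. This led Longinetti, Manselli and Venturi \cite{LMV} to the problem of finding
$$
\mathcal I=\inf\{\Phi(S,u):\ S\in\mathcal C,\ u\in S^*\}.
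$$
An orthant with $u$ at a vertex gives the value
$$
\Phi_n=\frac{\omega_{n-1}}{2^{n-2}(n-1)\,\omega_n};\qquad \Phi_2=\frac1\pi,\quad\Phi_3=\frac18,\quad\Phi_4=\frac1{6\pi}.
$$
The main result of \cite{LMV} is that for $n=3$ these couples, and no others, are minimizers. The case $n>3$ is left open there, with a lower bound of order $n^{-n/2}$.

That proof rests on the spherical Blaschke--Lebesgue theorem \cite{Le}. Its analogue in higher dimension, that a self dual sector fills at least a fraction $2^{-n}$ of the sphere, was conjectured by Bezdek \cite[Conjecture 1.6]{Be}. The best published bound known to me is $(0.4317\ldots-o(1))^n$. It was announced by Nazarov and proved by Hall, Prymak and Sujsuntinukul \cite[\S6]{HPS}, by means of Gaussian measure and Moreau's decomposition; both tools are used below. For the stability question, the closest result is the linear estimate of B\"or\"oczky and Sagmeister \cite{BS} for the area of two dimensional sets of constant width.

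In \S\ref{sec:min} a lower bound for $\Phi$ is proved without assuming $S\supseteq S^*$. It gives $\mathcal I=\Phi_n$ for every $n$; the inequality conjectured by Bezdek is a step of the proof.

The main result, Theorem \ref{stab}, is in \S\ref{sec:stab}. If $\Phi(S,u)\le(1+\eta)\Phi_n$ and $\eta\le c\,n^{-36}$, then some orthant $O$ and some vertex $v$ of $O$ satisfy
$$
\frac{\sigma(S\triangle O)}{\sigma(O)}\le\eta+\eta^{7/6},\qquad |u-v|\le\eta+\eta^{7/6},\qquad \dist(S,O)\le M\sqrt n\,\eta ,
$$
with absolute constants $c,M$. The first and the third estimate are optimal. The equality case follows, together with a linear estimate valid for all couples $(S,u)$.

In \S\ref{sec:curves} it is shown that $\sup_{\ga\in\Ga}\|\ga\|/w(co(\ga))=1/\Phi_n$. In the plane this supremum is a maximum \cite{MP}; for $n\ge3$ it is not.

\section{Notation and preliminary facts}\label{sec:pre}

A sector is a set $S=C\cap S^{n-1}$, where $C$ is a closed convex cone other than $\{0\}$ and $\rn$. The letters $S$ and $C$ are always related in this way. The dual cone is $C^*=\{y:\ip xy\ge0\ \forall x\in C\}$, and $S^*$ is its sector. An \emph{orthant} is a rotated copy of $\rn_+$; one letter denotes both the cone and its sector. Its \emph{vertices} form an orthonormal basis $e_1,\dots,e_n$. In these coordinates $x^+$ and $x^-$ are the coordinatewise positive and negative parts of $x$, and $|x|_1=\sum|x_i|$. The Hausdorff distance between compact subsets of $\rn$ is $\dist$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

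Let $\mu$ be the standard Gaussian measure, $\varphi$ its density, and $\xi,\xi'$ independent vectors with law $\mu$. Put $m=2^n\mu$, so that $m(C)=\sigma(S)/\sigma(O)$ for any orthant $O$. Conditioning $\xi$ to lie in a cone does not change the law of $|\xi|$. In particular
\begin{equation}\label{gauss}
\frac{\Phi(S,u)}{\Phi_n}=\sqrt{\frac\pi2}\int_C\ip xu\,dm(x).
\end{equation}

Let $\Pi$ be the nearest point projection onto $C$, and $\Pi'z=\Pi z-z$. Both maps are Lipschitz, and Moreau's decomposition \cite{Mo} gives
\begin{equation}\label{moreau}
\Pi'z\in C^*,\quad \ip{\Pi z}{\Pi'z}=0,\quad \nabla\tfrac12|\Pi z|^2=\Pi z,\quad \nabla\tfrac12|\Pi' z|^2=-\Pi'z .
\end{equation}

\begin{proposition}[\cite{BF}]\label{bf}
If $C^*\subseteq C$, there is a cone $C_0=C_0^*$ with $C^*\subseteq C_0\subseteq C$.
\end{proposition}

\begin{proposition}[{\cite{LMV0}; see \cite[\S2]{LMV}}]\label{der}
Let $\ga\in\Ga$, $K_s=co(x([0,s]))$, and let $S_s$ be the sector of the normal cone to $K_s$ at $x(s)$. For almost every $s$,
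$$S_s\in\mathcal C,\qquad x'(s)\in S_s^*,\qquad \frac d{ds}w(K_s)=\Phi(S_s,x'(s)).$$
\end{proposition}

The next inequality is due to Ledoux \cite{Ld}; the argument is that of Maurey and Pisier.

\begin{proposition}\label{led}
Let $C$ be a polyhedral cone with interior points and $\mu^+(C)=\int_{\partial C}\varphi\,d\mathcal H^{n-1}$. For $t>0$,
$$
\mathbb P(\xi\in C,\ \xi\cos t+\xi'\sin t\notin C)\le t\,\mu^+(C)/\sqrt{2\pi}.
$$
\end{proposition}
\begin{proof}
The vector $\xi_t=\xi\cos t+\xi'\sin t$ and its derivative in $t$ are independent with law $\mu$. Hence $\mathbb E|f(\xi_t)-f(\xi)|\le t\sqrt{2/\pi}\int|\nabla f|\,d\mu$ for Lipschitz $f$. Take $f=(1-k\,d(\cdot,C))^+$ and let $k\to\infty$. The integral tends to $\mu^+(C)$, and the left side to twice the probability above.
\end{proof}

In the coordinates of an orthant $O$, let $\exc(S,O)=\max_{x\in S}|x^-|$.

\begin{proposition}\label{exc}
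Let $S\in\mathcal C$. Each point of the sector $O$ is within $2\exc(S,O)$ of $S^*$, and $\dist(S,O)\le2\exc(S,O)$.
\end{proposition}
\begin{proof}
A unit vector at distance $d$ from a nonzero closed cone is within $2d$ of its sector. Since $S^*\subseteq S$, it is enough to bound the distance of a unit vector $x\in O$ from $C^*$. Write $x=p-q$ with $p\in C^*$, $q\in C$, $p\perp q$. Then $|q|^2=-\ip xq\le|q^-|\le\exc(S,O)\,|q|$.
\end{proof}

\section{The variational problem on sectors in dimension $n$}\label{sec:min}

Let $C$ and $C^*$ have interior points. For $0<\al<\pi$ define
$$
Q(\al)=\mathbb P\big(\xi\in C,\ -\xi\cos\al+\xi'\sin\al\in C^*\big).
$$
For an orthant $Q(\al)=(\al/2\pi)^n$.

\begin{theorem}\label{mono}
The function $Q(\al)/\al^n$ is nonincreasing on $(0,\pi)$. Consequently
\begin{equation}\label{prod}
m(C)\,m(C^*)\ge m(C\cap C^*).
\end{equation}
\end{theorem}
\begin{proof}
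One has $Q=\int_\Omega p\,dx\,dy$, where $\Omega=C\times C^*$ and
$$
p=\frac{e^{-E/2}}{(2\pi\sin\al)^{n}},\qquad E=\frac{|x|^2+|y|^2+2\ip xy\cos\al}{\sin^2\al}.
$$
Differentiation gives
\begin{equation}\label{dp}
\partial_\al p=\Big((E-n)\cot\al+\frac{\ip xy}{\sin\al}\Big)p .
\end{equation}
For $(x,y)\in\Omega$, join $x$ to $-y$ by the arc
$$
z(t)=\frac{x\sin(\al-t)-y\sin t}{\sin\al},\qquad0\le t\le\al .
$$
It satisfies $\ddot z=-z$ and $|z|^2+|\dot z|^2=E$. Consider the Lipschitz vector field $F=(X,Y)$, where
$$
X=\int_0^\al\sin t\;\Pi z(t)\,dt,\qquad Y=\int_0^\al\sin(\al-t)\;\Pi'z(t)\,dt .
$$
Its values lie in the convex cone $\Omega$, so along $\partial\Omega$ it never points outwards. By the divergence theorem and the Gaussian decay of $p$,
\begin{equation}\label{flux}
\int_\Omega\dv(pF)\le0 .
\end{equation}

We compute the integrand. Since $D\Pi-D\Pi'$ is the identity, almost everywhere
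\begin{equation}\label{divF}
\dv F=n\int_0^\al\frac{\sin t\sin(\al-t)}{\sin\al}\,dt=\frac n2(1-\al\cot\al).
\end{equation}
Next, $\frac12\nabla E=-(\dot z(\al),\dot z(0))/\sin\al$, and for every $t$
$$
\dot z(\al)=\dot z(t)\cos(\al-t)-z(t)\sin(\al-t),\qquad \dot z(0)=\dot z(t)\cos t+z(t)\sin t .
$$
Let $f=\frac12|\Pi z|^2$ and $g=\frac12|\Pi'z|^2$. Then $f+g=\frac12|z|^2$ and $f(\al)=g(0)=0$. By \eqref{moreau} and an integration by parts,
\begin{align*}
\ip X{\dot z(\al)}&=\int_0^\al\sin t\,\big(\dot f\cos(\al-t)-2f\sin(\al-t)\big)dt=-\int_0^\al kf\,dt,\\
\ip Y{\dot z(0)}&=-\int_0^\al\sin(\al-t)\big(\dot g\cos t+2g\sin t\big)dt=-\int_0^\al kg\,dt,
\end{align*}
with the same kernel in both lines:
$$k(t)=\cos t\cos(\al-t)+3\sin t\sin(\al-t)=2\cos(2t-\al)-\cos\al .$$
Thus the cone disappears from the sum. Moreover
$$|z(t)|^2=\tfrac E2-\big(\ip xy+\tfrac E2\cos\al\big)\cos(2t-\al)+b\sin(2t-\al)$$
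for some $b$ independent of $t$. The integrals over $[0,\al]$ of $k$, $k\cos(2t-\al)$ and $k\sin(2t-\al)$ are $2\sin\al-\al\cos\al$, $\al$ and $0$. Therefore
\begin{equation}\label{FE}
\tfrac12\ip F{\nabla E}=\frac1{2\sin\al}\int_0^\al k|z|^2dt=\frac E2(1-\al\cot\al)-\frac{\al\ip xy}{2\sin\al}.
\end{equation}
From \eqref{dp}, \eqref{divF} and \eqref{FE},
$$
2\dv(pF)=(n-E)\,p+\al\,\partial_\al p .
$$
As $\Omega$ is a cone in $\R^{2n}$, $\int_\Omega Ep=2nQ$. So \eqref{flux} reads $\al Q'\le nQ$, which is the monotonicity. Finally $Q(\pi/2)=\mu(C)\mu(C^*)$ and $Q(\al)\to\mu(C\cap C^*)$ as $\al\to\pi$, which gives \eqref{prod}.
\end{proof}

\begin{theorem}\label{min}
If $S$ is any sector with $\sigma(S),\sigma(S^*)>0$ and $u\in S\cap S^*$, then
$$
\Phi(S,u)\ge\Phi_n\,\frac{\sigma(S\cap S^*)}{\sigma(S^*)} .
$$
If $S\in\mathcal C$ and $u\in S^*$, then
\begin{equation}\label{chain}
\Phi(S,u)/\Phi_n\ge m(C)\ge1 .
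\end{equation}
Hence $\mathcal I=\Phi_n$ for every $n\ge2$.
\end{theorem}
\begin{proof}
Let $u\in S\cap S^*$ and $y\perp u$. The set $\{t:y+tu\in C\}$ is empty or a half line $[h,\infty)$ with $h\ge0$. The Gaussian mean of $t$ on such a half line is at least $\sqrt{2/\pi}$. So \eqref{gauss} gives $\Phi(S,u)\ge\Phi_n\,m(C)$, and the first statement follows from \eqref{prod}.

If $S\in\mathcal C$, take $C_0$ from Proposition \ref{bf}. It contains no line, so $C_0=C_0^*$ has interior points. Then $m(C)\ge m(C_0)\ge1$ by \eqref{prod}.
\end{proof}

\section{The stability of the minimum of $\Phi$}\label{sec:stab}

\begin{theorem}\label{stab}
There are absolute constants $c,M>0$ with the following property. Let $n\ge2$, $S\in\mathcal C$, $u\in S^*$ and
$$
\Phi(S,u)\le(1+\eta)\,\Phi_n,\qquad 0<\eta\le c\,n^{-36}.
$$
Then there are an orthant $O$ and a vertex $v$ of $O$ such that
\begin{align}
\sigma(S\triangle O)&\le(\eta+\eta^{7/6})\,\sigma(O),\label{s1}\\
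\dist(S,O)&\le M\sqrt n\,\eta,\label{s2}\\
|u-v|&\le\eta+\eta^{7/6}.\label{s3}
\end{align}
\end{theorem}

The proof is divided into three claims. The first finds an orthant near $S$, with an error of order $\sqrt\eta$. The second rotates it until the part not covered by $S$ is of higher order. The third shows that every point of $S$ outside such an orthant has a cost of first order. Throughout, $1\le m(C)\le1+\eta$ by \eqref{chain}, and $c$ is taken small enough.

\begin{claim}\label{c1}
Some orthant $O_0$ satisfies $\exc(S,O_0)\lesssim n^{5/2}\sqrt\eta$.
\end{claim}
\begin{proof}
The cone $C$ is a decreasing intersection of polyhedral cones, and each of them contains its dual. After doubling $\eta$, we may therefore assume
$$
C=\{x:\ s_i:=\ip{a_i}x\ge0,\ i=1,\dots,N\},
$$
with distinct unit vectors $a_i$ and $g_{ij}:=\ip{a_i}{a_j}\ge0$. Put $B=\sqrt{\pi/2}\;\mu^+(C)/\mu(C)$.

\emph{Step 1: a lower bound for $B$.} Let $C_0$ be as in Proposition \ref{bf}, let $Q$ be its function, and $h=2\sqrt\eta/n\le\frac12$. Theorem \ref{mono} gives
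$$2^nQ(\pi-\pi h)\le(1-h)^nm(C_0)^2\le(1-h)^n+3\eta .$$
Also $m(C_0)\ge1$ and $m(C\setminus C_0)\le\eta$. Proposition \ref{led} with $t=\pi h$ yields
\begin{align*}
hB\,m(C)&\ge m(C_0)-2^nQ(\pi-\pi h)-m(C\setminus C_0)\\
&\ge nh-\tfrac12n^2h^2-4\eta=nh(1-3\sqrt\eta).
\end{align*}
Hence $B\ge n-\delta$, where $\delta=4n\sqrt\eta$.

\emph{Step 2: an upper bound with remainder.} The function $R(s)=\int_0^\infty e^{-st-t^2/2}dt$ is bounded and Lipschitz on $[0,\infty)$, and
$$R(0)=\sqrt{\pi/2},\qquad R'=sR-1,\qquad R(s)\gtrsim1/(1+s).$$
For $x\in C$ let $V(x)$ be the shortest vector with $\ip{a_i}V\ge R(s_i)$ for all $i$. These constraints are feasible, since $R(0)\sum a_i$ satisfies them. By the Lagrange conditions and Carath\'eodory's theorem there is a set $I=I(x)$, with $\{a_i\}_{i\in I}$ linearly independent, such that
\begin{equation}\label{kkt}
V=\sum_{i\in I}\la_ia_i,\qquad\la_i\ge0,\qquad \la_i+\sum_{j\in I,\,j\ne i}g_{ij}\la_j=R(s_i)\quad(i\in I).
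\end{equation}
We take the first such $I$ in a fixed order. Then $V(x)=V_I(x):=\sum_{i\in I}R(s_i)a_i^I$, where $\{a_i^I\}$ is the basis dual to $\{a_i\}_{i\in I}$ in their span.

The field $V$ is continuous and at each point equals one of the finitely many Lipschitz fields $V_I$. So it is Lipschitz, and $\dv V=\dv V_I=\sum_{i\in I}R'(s_i)$ almost everywhere. By \eqref{kkt},
$$
\ip xV-\dv V=n-D,\qquad D:=n-|I|+\sum_{i,j\in I,\ i\ne j}s_i\,g_{ij}\la_j\ \ge0 .
$$
On each facet the inner normal component of $V$ is at least $R(0)$. The divergence theorem for $\varphi V$ gives $B\le n-\mathbb E D$, where the mean is taken for $\mu$ conditioned on $C$. Thus $B\le n$ and $\mathbb ED\le\delta$.

\emph{Step 3: choice of a point.} Let $x\in C$ have $\min s_i\le1/(4n)$. Its nearest boundary point $y$ lies on a facet, $|x-y|\le1/(4n)$ and $\varphi(x)\le\varphi(y)$. So these points have conditional probability at most $B/(4n)\le\frac14$. By Markov's inequality the same bound holds for each of the events $D>4\delta$ and $|x|>2\sqrt n$. Fix $x$ outside the three events.

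Since $4\delta<1$, we have $|I|=n$. Moreover $\sum_{i\ne j}g_{ij}\la_j\le16n\delta$, with indices in $I$. As $R(s_i)\gtrsim n^{-1/2}$ and $n^{3/2}\delta$ is small, \eqref{kkt} gives $\la_i\gtrsim n^{-1/2}$. Therefore
$$
\sum_{i\ne j}g_{ij}\lesssim n^{3/2}\delta\lesssim n^{5/2}\sqrt\eta .
$$
Let $A$ be the matrix with columns $a_i$, $i\in I$, and $A=U(A^TA)^{1/2}$ its polar decomposition. In operator norm $\|A-U\|\le\|A^TA-\mathrm{Id}\|\le\sum_{i\ne j}g_{ij}$. For $r\in S$ the vector $A^Tr$ has nonnegative entries, so $|(U^Tr)^-|\le\|A-U\|$. Take $O_0=U\rn_+$.
\end{proof}

\begin{claim}\label{c2}
Let $\exc(S,O_0)\le\eps$, where $0<\eps\le n^{-2}/512$, and let $\rho=n^{4/3}\eps^{2/3}$. There is an orthant $O$ such that, in its coordinates:
\begin{itemize}
\item[(a)] if $a\in S^*$ and $|a-e_j|\le\rho/2$ for some $j$, then $a_i\ge-2\rho^2$ for all $i$;
\item[(b)] $m(O\setminus C)\le200\,n^2\rho^2=200\,n^{14/3}\eps^{4/3}$.
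\end{itemize}
\end{claim}
\begin{proof}
From now on subscripts denote coordinates. Note that $8n\eps\le\rho\le1$. In the coordinates of $O_0$ put
$$
K_j=\{a\in S^*:|a-e_j|\le\rho\},\qquad\beta_{ij}=\min_{a\in K_j}a_i\quad(i\ne j).
$$
By Proposition \ref{exc} and $S^*\subseteq S$, the set $K_j$ is nonempty and $-\eps\le\beta_{ij}\le2\eps$. For $a\in K_j$ and $b\in K_i$,
$$0\le\ip ab=a_i+b_j+\ip{a-e_j}{b-e_i},$$
so $\beta_{ij}+\beta_{ji}\ge-\rho^2$.

Let $W$ be the skew matrix with entries $W_{ij}=(\beta_{ij}-\beta_{ji})/2$, and $U=e^{-W}$. Then $\|U-\mathrm{Id}\|\le\|W\|\le\frac32n\eps\le\rho/2$ and $\|U-\mathrm{Id}+W\|\le\frac12\|W\|^2$. For $a\in K_j$ and $i\ne j$,
$$
(Ua)_i\ge\beta_{ij}-W_{ij}-\rho\|W\|-\tfrac12\|W\|^2\ge-\tfrac12\rho^2-\tfrac12\rho^2-\tfrac18\rho^2 .
$$
Take $O=U^{-1}O_0$, so that the new coordinates of a vector $a$ are those of $Ua$. If $a\in S^*$ and $|Ua-e_j|\le\rho/2$, then $a\in K_j$. This proves (a). Moreover $\exc(S,O)\le\eps+\|W\|\le2n\eps\le\rho/4$.

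We now use the coordinates of $O$. Let $x\in\rn_+\setminus C$ with $|x|\le2\sqrt n$, and choose $a\in S^*$ with $\ip ax<0$. Two cases occur.
\begin{enumerate}
\item $|a-e_j|\le\rho/2$ for some $j$. By (a), $\frac12x_j\le2\rho^2|x|_1$. So $x_j\le8n\rho^2$.
\item $|a-e_j|>\rho/2$ for all $j$. Let $a_j\ge a_i$ be the two largest coordinates of $a$. From $|a^-|\le\rho/4$ we get $a_j\ge1/(2\sqrt n)$. Since $\sum_{k\ne j}a_k^2\ge1-a_j>\rho^2/8$, also $a_i\ge\rho/(4\sqrt n)$. Now $a_ix_i+a_jx_j\le|a^-||x|\le4n^{3/2}\eps$. So $x_j\le8n^2\eps$ and $x_i\le16n^2\eps/\rho$.
\end{enumerate}
On $\rn_+$ the measure $m$ is a product of probability measures with densities less than $1$. So the points considered have measure at most $8n^2\rho^2+128n^6\eps^2/\rho=136n^2\rho^2$. They carry at least $3/4$ of the measure of the cone $O\setminus C$, and (b) follows.
\end{proof}

\begin{claim}\label{c3}
Let $O$ be any orthant and $\tau=m(O\setminus C)$. In the coordinates of $O$,
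\begin{equation}\label{sumu}
\sum u_i\le1+\eta+\sqrt{\pi n/2}\;\tau .
\end{equation}
Moreover $\exc(S,O)$ and $\min_j|u-e_j|$ are at most $M_0\sqrt n\,(\eta+\tau)$, with $M_0=1000$.
\end{claim}
\begin{proof}
Since $\ip xu\ge0$ on $C$,
$$\int_C\ip xu\,dm\ge\int_O\ip xu\,dm-\int_{O\setminus C}|x|\,dm\ge\sqrt{2/\pi}\sum u_i-\sqrt n\,\tau .$$
With \eqref{gauss} this gives \eqref{sumu}.

Let $r\in S$ and $b=r/\sqrt n$, so that $|b|_1\le1$. As $C+b\subseteq C$,
$$
(O+b)\setminus O\subseteq(C\setminus O)\cup\big((O\setminus C)+b\big).
$$
The first set on the right has measure $m(C)-1+\tau\le\eta+\tau$. The second has measure at most
$$\int_{O\setminus C}e^{|x|/\sqrt n}dm\le\tau\,\mathbb E\,e^{1+|\xi|^2/(4n)}=\tau e\Big(1-\frac1{2n}\Big)^{-n/2}\le4\tau .$$
The set on the left can be measured exactly. Let $T(t)=2\,\mathbb P(\xi_1\ge t)$. For $0\le t\le1$ one has $T(-t)\ge1+t/3$, and $T(t)\ge e^{-2t}$ by log-concavity. Thus
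$$
m\big((O+b)\setminus O\big)=\prod T(b_i^+)\Big(\prod T(-b_i^-)-1\Big)\ge\frac{|b^-|_1}{3e^2}.
$$
It follows that
\begin{equation}\label{l1}
|r^-|_1\le115\sqrt n\,(\eta+\tau)\qquad\text{for all }r\in S,
\end{equation}
which bounds $\exc(S,O)$.

Finally choose $j$ with $|u_j|$ largest. Then $|u_j|\ge1/|u|_1\ge2-|u|_1$, whence
$$
|u-e_j|_1=|u|_1+1-2|u_j|+2u_j^-\le3\Big(\sum u_i-1\Big)+8|u^-|_1 .
$$
Apply \eqref{sumu}, and \eqref{l1} with $r=u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Let $\eps$ be the larger of $\sqrt n\,\eta$ and the minimum of $\exc(S,\cdot)$ over all orthants. By Claim \ref{c1}, $\eps\lesssim\sqrt c\,n^{-31/2}$. Let $O$ and $\rho$ be given by Claim \ref{c2}, and $\tau=m(O\setminus C)$. By Claim \ref{c3},
$$
\eps\le M_0\sqrt n\,\eta+200M_0\,n^{31/6}\eps^{4/3}.
$$
For small $c$ the last term is at most $\eps/2$, so $\eps\le2M_0\sqrt n\,\eta$. Consequently $n^{5/2}\rho^2\lesssim n^{35/6}\eta^{4/3}\le c^{1/6}\eta^{7/6}$, and for small $c$
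\begin{equation}\label{tau}
\sqrt n\,\tau\le200\,n^{5/2}\rho^2\le\tfrac14\eta^{7/6}.
\end{equation}
Since $m(C\triangle O)=m(C)-1+2\tau$, this proves \eqref{s1}. Claim \ref{c3} and Proposition \ref{exc} give \eqref{s2} with $M=4M_0$.

Claim \ref{c3} also gives a vertex $v=e_j$ with $|u-e_j|\le2M_0\eps$, which is at most $\rho/2$ for small $c$. Then $1-u_j\le\rho^2/8$, and $|u^-|_1\le2n\rho^2$ by Claim \ref{c2}(a). By \eqref{sumu},
$$
|u-e_j|_1=\sum u_i-1+2(1-u_j)+2|u^-|_1\le\eta+\sqrt{\pi n/2}\;\tau+5n\rho^2 .
$$
Now \eqref{s3} follows from \eqref{tau}.
\end{proof}

Let $\Delta(S,u)$ be the minimum of $\dist(S,O)+|u-v|$ over the orthants $O$ and their vertices $v$. Since $\Delta\le4$, Theorem \ref{stab} (with $\eta\to0$ in the case of equality) yields a statement for all couples.

\begin{theorem}\label{glob}
There is an absolute constant $c'>0$ such that
$$
\Phi(S,u)\ge\Phi_n\big(1+c'n^{-36}\Delta(S,u)\big)\qquad\text{for all }S\in\mathcal C,\ u\in S^*.
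$$
In particular $\Phi(S,u)=\mathcal I$ exactly when $S$ is an orthant and $u$ is a vertex of it.
\end{theorem}

\begin{rem}
The proofs of \eqref{s1} and \eqref{s2} use the hypothesis on $\Phi$ only through $m(C)\le1+\eta$. So they are also stability estimates for the measure of the sets of constant width $\pi/2$, which are the self dual sectors.
\end{rem}

Neither the leading term of \eqref{s1} nor the order of \eqref{s2}, in $\eta$ or in $n$, can be improved.

\begin{ex}
For $n\ge3$ and $0<t\le1$ let $u=e_1$ and
$$
C=\{x:\ x_1,\dots,x_{n-1}\ge0,\ \ x_n\ge-t\min(x_2,\dots,x_{n-1})\}.
$$
Then $S\in\mathcal C$, $u\in S^*$, and $\eta=\Phi(S,u)/\Phi_n-1$ lies in $(0,t/(n-2)]$. Every orthant $O$ satisfies
$$\sigma(S\triangle O)\ge\eta\,\sigma(O),\qquad\dist(S,O)\ge\tfrac16\sqrt n\,\eta .$$
\end{ex}
\begin{proof}
We have $e_1\in C^*\subseteq\rn_+\subseteq C$. The half line through $e_1$ is an orthogonal factor of $C$, so $m(C)=1+\eta$ by \eqref{gauss}. This gives the first inequality. Since $T(s)\le e^{-s\sqrt{2/\pi}}$,
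$$
\eta=\mathbb P\Big(|\xi_n|\le t\min_{1<i<n}|\xi_i|\Big)\le t\sqrt{\frac2\pi}\int_0^\infty T(s)^{n-2}ds\le\frac t{n-2}.
$$
The cone contains $e_n$ and $(0,1,\dots,1,-t)$, and the cosine of their angle is at most $-t/\sqrt n$. Two unit vectors within $d$ of the same sector $O$ have scalar product at least $-2d$. So $\dist(S,O)\ge t/(2\sqrt n)\ge\sqrt n\,\eta/6$.
\end{proof}

\section{The extremal length of steepest descent curves}\label{sec:curves}

The bound recorded in \cite{LMV} is $\|\ga\|\le n^{n/2}(n-1)\frac{\omega_n}{\omega_{n-1}}\,w(co(\ga))$. The next theorem replaces $n^{n/2}$ by the exact value $2^{n-2}$.

Two earlier works are credited from memory, as I could not consult them. Arcs of cycloids occur in the planar examples of \cite{AA}. Exponential bounds for the length of convex gradient curves, with base $2$ from below and about $2.29$ from above, have been announced in unpublished work of Angel, Bubeck, Merch\'an and Nazarov; the construction below may be related to theirs.

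\begin{theorem}\label{len}
For every $\ga\in\Ga$,
\begin{equation}\label{length}
\|\ga\|\le\frac{w(co(\ga))}{\Phi_n}=2^{n-2}(n-1)\frac{\omega_n}{\omega_{n-1}}\,w(co(\ga)).
\end{equation}
The constant is the best possible for every $n\ge2$. For $n\ge3$ the inequality is strict.
\end{theorem}
\begin{proof}
The function $w(K_s)$ is nondecreasing. By Proposition \ref{der} and Theorem \ref{min} its derivative is at least $\Phi_n$ almost everywhere. This gives \eqref{length}.

For $n\ge3$ the derivative exceeds $\Phi_n$ almost everywhere. By Theorem \ref{glob} it suffices to show that the tangent cone to $K_s$ at $x(s)$ is not an orthant when $x'(s)$ exists. The argument is the one given in \cite[\S5]{LMV} for $n=3$. That cone is generated by a compact set, consisting of $-x'(s)$ and the unit directions of the chords $x(t)-x(s)$, $t<s$. If it were an orthant, its $n$ vertices would belong to this set. So two chords, ending at $x(t_1)$ and $x(t_2)$ with $t_1<t_2<s$, would be orthogonal. Then $|x(t_2)-x(t_1)|>|x(s)-x(t_1)|$, against \eqref{sdc}.

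The segment $[0,e_1]$ has mean width $2^{n-1}\Phi_n$. Hence the optimality of the constant follows from the claim below.
\end{proof}

\begin{claim}
For each $\ell<2^{n-1}$ there is $\kappa>0$ with this property. For every $\delta>0$ some polygonal curve in $\Ga$ joins $0$ to $e_1$, has length at least $\ell$, satisfies $x_1'\ge\kappa$, and stays within $\delta$ of $[0,e_1]$.
\end{claim}
\begin{proof}
Let $n=2$. Define a chain of half arches of a cycloid by
$$
p(t)=(1-\cos t,\ t-\sin t),\qquad p(\pi+t)=(3-\cos t,\ \pi-t+\sin t),\qquad0\le t\le\pi,
$$
and $p(t+2\pi)=p(t)+4e_1$. Each period has length $8$.

By the glide symmetry of the chain, \eqref{sdc} has to be checked only at $p(\pi+t)$. There the unit tangent is $e=(\cos\frac t2,-\sin\frac t2)$. The function $\psi(r)=\ip e{p(r)}$ is at most $0=\psi(0)$ for $r\le0$, since there $p_1\le0\le p_2$. On $[0,\pi]$ its derivative is $2\sin\frac r2\cos\frac{r+t}2$, so it is largest at $r=\pi-t$. It increases on $[\pi,\pi+t]$. Finally $\psi(\pi-t)=\psi(\pi+t)$, because
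$$p(\pi+t)-p(\pi-t)=4\sin\tfrac t2\,(\sin\tfrac t2,\cos\tfrac t2).$$
So \eqref{sdc} holds.

Parametrize $p$ by arc length and put $q(s)=p(s)+\eps se_1$, with $0<\eps<1$. Since $p_1'\ge0$, the right derivative satisfies $1\le|q'|\le2$ and
$$\ip{q'(s)}{q(s)-q(t)}\ge\eps^2(s-t),\qquad t\le s.$$
Inscribe in $q$ a periodic polygon whose vertices include the corners. Take it so fine that $q'$ varies by at most $\eps^2/2$ between consecutive vertices. The polygon then satisfies \eqref{sdc} and $x_1'\ge\eps/2$. In one period it advances by $4+8\eps$ and has length at least $8-4\eps^2$. Taking many periods and rescaling proves the case $n=2$.

Let $n\ge3$ and assume the claim in dimension $n-1$, with constants $\ell',\kappa'$. Take a polygon in $\R^2\times\{0\}$ given by the planar case, with constants $\ell'',\kappa''$ and $\delta/2$. On each edge, of length $L$ and direction $e$, keep the initial segment of length $\eps L$. Replace the rest by a similar copy of a curve given by the claim in dimension $n-1$, placed parallel to $\R e\times\R^{n-2}$ and within $\delta'\le\delta/2$ of the edge.

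The new curve is $x=(p,y)$, where $p$ runs through the planar polygon and $|y|\le\delta'$. Over the edge considered, $p'=\la e$ with $\la\ge\kappa'$. Let $\bar x=(\bar p,\bar y)$ precede $x$. If $x$ is on the kept segment, then $\ip{x'}{x-\bar x}=\ip e{p-\bar p}\ge0$. If $x$ is on the inserted copy, there are three cases.
\begin{enumerate}
\item $\bar x$ is on the same copy. Then \eqref{sdc} holds by induction.
\item $\bar x$ is on the kept segment of the same edge. Then \eqref{sdc} follows from case 1 for the first point of the copy, and from $\ip{x'}e>0$.
\item $\bar x$ lies over an earlier edge. Then $\ip{x'}{x-\bar x}\ge\kappa'\eps L-2\delta'$, which is positive for small $\delta'$.
\end{enumerate}
So the curve is in $\Ga$. It has $x_1'\ge\kappa'\kappa''$, and its length is at least $(1-\eps)\ell'\ell''$, which can be made arbitrarily close to $2^{n-1}$.
\end{proof}

At the end of \cite{LMV} a curve maximizing $\|\ga\|/w(co(\ga))$ in $\R^3$ is asked for. By Theorem \ref{len} the supremum is $8$ and there is no such curve. In particular the existence theorem of \cite[\S5]{LMV} does not apply to this ratio on the whole of $\Ga$: length is not continuous under uniform convergence.

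No attempt has been made to optimize the exponent $36$ in Theorem \ref{stab}. I do not know whether \eqref{s2} holds without any restriction on $\eta$.

\end{document}
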